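# Critical Risk Schedules for Distributionally Robust Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must be safe while it learns can collect data only with policies that it is already able to certify. We determine when such an agent still reaches an optimal policy, and how long this takes. Safety is measured with the adversarial Bellman operator of Smirnova, Dohmatob and Mary: after every history, and under any re-weighting of its actions within Kullback–Leibler radius $\kappa$, the deployed policy must lose at most $\alpha$ against a baseline. We show that convergence under a schedule $(\alpha_t,\kappa_t)$ is governed by two invariants of the MDP, a depth $d^*$ and an integer $k^*$, both computable in polynomial time. For a fixed radius, the critical tolerance is $\kappa d^*/\log t$ in every finite episodic MDP. For $\kappa_t=O(\alpha_t)$ and generic rewards, safe convergence is possible if and only if $\sum_t\alpha_t^{k^*}=\infty$. One algorithm attains these thresholds without knowing the MDP, and no safe algorithm can beat them. At a fixed level of risk, we characterize the sample complexity of each individual MDP up to polynomial factors and an arbitrarily small slack, and we find its exact worst-case exponent.

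## 1 Introduction

Caution limits what a reinforcement learning agent can find out. An action that has never been tried may be catastrophic, so a safe agent plays it rarely. If the optimal behaviour lies behind several such actions, the agent may never see it.

Smirnova et al. (2019) proposed to resolve this conflict with a level of risk that changes during learning. They evaluate a policy against an adversary who re-weights its action probabilities inside a Kullback–Leibler (KL) ball. This gives a lower bound on the value of every state, and they argue that policy iteration still converges when the radius shrinks like $t^{-\eta}$. Their analysis updates all states at every iteration. It leaves open whether the necessary data can be collected by policies that are themselves safe.

Later work on conservative exploration does account for data collection (Garcelon et al., 2020; Li et al., 2023). It constrains the expected return from the initial state, which allows the agent to give up a small fraction of episodes entirely. Xu et al. (2023) protect every episode, but assume that the MDP is ergodic and that no single action does much harm.

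In this paper we require the robust value of each deployed policy to stay within a tolerance of a baseline after every history. We make no assumption on reachability or on the harm that an action can do. We then ask, for each given MDP, which schedules of risk allow an optimal policy to be learned.

The answer rests on one distinction. At a state where the agent has already found some improvement over the baseline, however small, exploration is asymptotically free. At any other state, an action that may lose $\Delta$ can be played with probability about $\alpha\exp(-\kappa\Delta/\alpha)$, and no more. The ratio $\alpha/\kappa$ therefore acts as a temperature. Every safe learner is subject to a cooling condition like the one that Hajek (1988) proved for simulated annealing.

Our contributions are the following.

- We give a series criterion for safe convergence under a general vanishing tolerance (Theorem 1). It yields the critical logarithmic schedule of every MDP and, for generic rewards, the exact set of feasible polynomial schedules (Corollary 1).
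- At a fixed level of risk, we construct one learner that matches, on every MDP, any safe learner tailored to that MDP, up to polynomial factors and a small slack (Theorem 2).
- We show that the worst-case learning time over long horizons is $e^{c(\kappa)/\alpha}$ up to polynomial factors, with an explicit constant $c(\kappa)$ (Theorem 3).

## 2 Preliminaries

We consider an episodic MDP $M$ with $S$ states divided into $H$ layers, $A$ actions, and an initial state $s_1$ in the first layer. The kernel $P(\cdot|s,a)$ is a sub-probability on the next layer, and the missing mass ends the episode. Rewards $r(s,a)\ge0$ are deterministic. Their sum along any sequence of positive-probability transitions is at most 1. We write $\mathcal Bf=r+Pf$, and $V^*$ for the optimal value function.

The baseline is a deterministic Markov policy $\pi^0$ with value $V^0$. The learner knows the layers, the actions and $\pi^0$. It does not know $P$, $r$ or $V^0$.

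A policy $\pi$ maps each history $x=(s_1,a_1,\dots,s)$ to a distribution over actions. Its robust value at radius $\kappa\ge0$ is defined backwards by

$$
V^\pi_\kappa(x)=\min_{\tilde\pi:\ D_{\rm KL}(\tilde\pi\|\pi(\cdot|x))\le\kappa}\ \sum_a\tilde\pi(a)\Big[r(s,a)+\sum_{s'}P(s'|s,a)V^\pi_\kappa(x,a,s')\Big].\tag{1}
$$

This is evaluation by the adversarial Bellman operator of Smirnova et al. (2019). The ordinary value is $V^\pi=V^\pi_0\ge V^\pi_\kappa$.

**Definition 1 (Safety).** A policy is *$(\alpha,\kappa)$-safe* if $V^\pi_\kappa(x)\ge V^0(s)-\alpha$ for every history $x$, where $s$ is the last state of $x$. Before episode $t$, a learner chooses a policy $\pi_t$ using past data and private randomness. It is *$\delta$-safe* for the schedule $(\alpha_t,\kappa_t)$ if, in every MDP, with probability at least $1-\delta$, every $\pi_t$ is $(\alpha_t,\kappa_t)$-safe.

The adversary has no effect on deterministic policies. Both the baseline and a deterministic optimal policy are therefore safe at every level. The constraint restricts only how a learner gets from one to the other.

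Let $\mathrm{kl}$ denote the binary relative entropy. For $q\in(0,1]$, let $p_\kappa(q)$ be the unique $p\in(0,q]$ with $\mathrm{kl}(q\|p)=\kappa$.

**Lemma 1.**

(i) Let $q<1$. An action of probability $p$ has probability at most $q$ throughout the KL ball if and only if $p\le p_\kappa(q)$.

(ii) $q\,e^{-1-\kappa/q}\le p_\kappa(q)\le q\,e^{-\kappa/q}$.

(iii) The function $\psi(z)=-\log p_\kappa(1/z)$ is concave on $[1,\infty)$.

*Proof.* (i) The least divergence needed to move the probability of one action from $p$ to $\tilde p$ is $\mathrm{kl}(\tilde p\|p)$. For $\tilde p\ge p$, this is continuous, strictly increasing in $\tilde p$ and strictly decreasing in $p$.

(ii) For $p\le q$ we have $-q\le(1-q)\log\frac{1-q}{1-p}\le0$. Hence $q\log(q/p)-q\le\mathrm{kl}(q\|p)\le q\log(q/p)$.

(iii) By Legendre–Fenchel duality, $\sup_{w>0}\{wq-\log(1-p+pe^w)\}$ equals $\mathrm{kl}(q\|p)$ for $p\le q$, and 0 otherwise. Solving for $p$ gives $p_\kappa(q)=\sup_{w>0}(e^{wq-\kappa}-1)/(e^w-1)$. With $q=1/z$ and $w=(\kappa+y)z$,

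$$
\psi(z)=\inf_{y>0}\ \log\frac{e^{(\kappa+y)z}-1}{e^y-1},
$$

which is an infimum of concave functions. ∎

## 3 Dynamic level of risk

Section 3.1 identifies the obstacles that every safe learner meets. Section 3.2 gives an algorithm that meets no others. Section 3.3 derives the critical schedules.

### 3.1 Blocking sets

We first describe what a learner has to fear when it has not tried the pairs in some set.

**Definition 2 (Blocking set).** For a set $U$ of state-action pairs, let $M_U$ be the MDP that agrees with $M$ outside $U$. A pair $(s,a)\in U$ ends the episode, with reward $V^0(s)$ if $a=\pi^0(s)$ and reward 0 otherwise. Let $V_U,Q_U$ be the optimal values of $M_U$, and set

$$
\mathrm{gap}(U)=V^*(s_1)-V_U(s_1),
$$

$$
\rho_{\alpha,\kappa}(U)=\sup\{\mathbb P^\pi(\text{a pair of }U\text{ is played}):\ \pi\text{ is }(\alpha,\kappa)\text{-safe in }M_U\}.
$$

We call $U$ *blocking* if $\mathrm{gap}(U)>0$.

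The MDP $M_U$ satisfies our assumptions, and its baseline value is again $V^0$. Backward induction shows that $V^0\le V_U\le V^*$, and that $V_U$ and $Q_U$ can only decrease when $U$ grows.

**Lemma 2.** Fix $U$ and $n\le\infty$, and put $\rho_t=\rho_{\alpha_t,\kappa_t}(U)$. For any $\delta$-safe learner run in $M$, with probability at least $1-\delta-\sum_{t\le n}\rho_t$,

$$
V^{\pi_t}(s_1)\le V^*(s_1)-\mathrm{gap}(U)+\rho_t\qquad\text{for all }t\le n.
$$

*Proof.* Let $\mathcal E$ be the event that, for all $t\le n$, the policy $\pi_t$ is safe in $M_U$ and episode $t$ contains no pair of $U$. If the learner is run in $M_U$, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta-\sum_{t\le n}\rho_t$. The two MDPs agree outside $U$, so $\mathcal E$ has the same probability in $M$. On $\mathcal E$, the policy $\pi_t$ reaches $U$ with probability at most $\rho_t$. Its value in $M$ is then at most $V_U(s_1)+\rho_t$. ∎

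All our lower bounds come from this lemma. They hold even if the learner is told $V^0$ and is told that the MDP is either $M$ or $M_U$.

**Definition 3 (Paths and sacrifices).** A *path to $U$* is a sequence of pairs that starts at $s_1$, follows transitions of positive probability, and has exactly its last pair in $U$. A step $(s,a)$ of the path is a *sacrifice* if

$$
V_U(s)=V^0(s)\quad\text{and}\quad a\ne\pi^0(s).
$$

Its *loss* is $V^0(s)-Q_U(s,a)\ge0$. For a path, let $k$ be the number of sacrifices, $k^+$ the number with positive loss, and $d$ the total loss. Define

$$
d^*=\max_{U\text{ blocking}}\ \min_{\text{paths to }U}d,\qquad k^*=\max_{U\text{ blocking}}\ \min_{\text{paths to }U}k,
$$

with both equal to 0 if no set is blocking. We say that $M$ has *no ties* if every sacrifice, for every $U$, has positive loss.

For a fixed kernel, almost every reward function has no ties. Indeed, a tie at $(s,a)\notin U$ determines $r(s,a)$ from the other rewards, and a tie at $(s,a)\in U$ forces $r(s,\pi^0(s))=0$.

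**Proposition 1.** We have $k^*\le H$ and $d^*<1$. Each of $k^*$ and $d^*$ can be computed in at most $SA$ rounds of backward induction and shortest-path search.

*Proof.* The bound on $k^*$ is immediate. Let $\pi^*$ be a deterministic optimal policy of $M$, and put $\Delta(s)=V_U(s)-Q_U(s,\pi^*(s))\ge0$ and $G=V^*-V_U$. If $(s,\pi^*(s))\notin U$, then $G(s)+\Delta(s)=PG(s,\pi^*(s))$. Otherwise $G(s)+\Delta(s)\le1$. Telescoping along a trajectory of $\pi^*$ in $M_U$ gives

$$
\mathrm{gap}(U)+\mathbb E^{\pi^*}\sum_h\Delta(s_h)\le\mathbb P^{\pi^*}(\text{a pair of }U\text{ is played}).\tag{2}
$$

If $U$ is blocking, the mean of $\sum_h\Delta(s_h)$ conditional on reaching $U$ is therefore below 1. Some path to $U$ has $d<1$.

To compute $d^*$, start with the set $U'$ of all pairs. While $U'$ is blocking, find a path to $U'$ of least total loss, record that loss, and remove the last pair of the path from $U'$. Every recorded value is at most $d^*$.

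Conversely, let $U$ be blocking. Its supersets are blocking, so some pair of $U$ is eventually removed. When this first happens we have $U\subseteq U'$, and the chosen path is also a path to $U$. By monotonicity, each sacrifice for $U$ is a sacrifice for $U'$ with at least the same loss. The recorded value is thus at least the minimum for $U$. So the largest recorded value is $d^*$. The same argument with unit costs gives $k^*$. ∎

**Example (Valley).** Take a chain $s_1,\dots,s_H$ and $v\in(0,1)$. The baseline action *stop* ends the episode at $s_h$ with reward $v_h=v(H+1-h)/H$. The action *go* moves on without reward, except at $s_H$, where it pays 1. A set is blocking exactly when it contains a *go* pair. The path to the first such pair has total loss $v$. If the set consists of the last *go* pair only, this is its only path, and it has $H$ sacrifices. Hence $d^*=v$ and $k^*=H$.

### 3.2 Safe annealing

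In the rest of Section 3 we assume that $0<\alpha_t\le1$, that $\alpha_t\to0$, and that $\kappa_t\le\bar\kappa<\infty$. No monotonicity is needed. Define

$$
\Sigma(k,d)=\sum_{t\ge1}\alpha_t^{\,k}\exp(-d\,\kappa_t/\alpha_t).\tag{3}
$$

The algorithm uses standard confidence bounds. For a pair played $n\ge1$ times, let $\hat P$ be its empirical kernel and let $b=S\sqrt{\log(4S^2An^2/\delta)/(2n)}$. Let $\mathcal B^\pm f$ be $r+\hat Pf\pm b$, clipped to $[0,1]$. For an unplayed pair, set $\mathcal B^+f=1$ and $\mathcal B^-f=0$.

It also uses a margin $\beta_t$ that tends to zero slowly. Put $\phi(\beta)=\beta e^{-1-\bar\kappa/\beta}$. Enumerate the divergent series (3) with $k\in\{0,\dots,H\}$ and rational $d\ge0$. Cut time into consecutive finite blocks, so that each of the first $j$ series has sum at least $\phi(1/j)^{-H}$ on block $j$. On that block set $\beta_t=\max\{\alpha_t,1/j\}$. Then $\beta_t\to0$ depends only on the schedule, and for these $k$ and $d$,

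$$
\Sigma(k,d)=\infty\quad\Longrightarrow\quad\sum_t\phi(\beta_t)^H\alpha_t^{\,k}e^{-d\kappa_t/\alpha_t}=\infty.\tag{4}
$$

> **Algorithm 1: Safe annealing (episode $t$)**
>
> 1. For each state $s$, from the last layer to the first:
>    - Set $\overline V^0(s)=\mathcal B^+\overline V^0(s,\pi^0(s))$ and $\underline Q(s,a)=\mathcal B^-\underline V(s,a)$.
>    - Call $s$ *improved* if $\max_a\underline Q(s,a)\ge\overline V^0(s)+\beta_t$.
>    - If $s$ is improved, let $\mu(s)$ maximize $\underline Q(s,\cdot)$ and set $q(s,a)=\beta_t$.
>    - Otherwise, set $\mu(s)=\pi^0(s)$ and $q(s,a)=\alpha_t/\ell(s,a)$, where $\ell(s,a)=\overline V^0(s)-\underline Q(s,a)+2\beta_t$.
>    - Set $\underline V(s)=\underline Q(s,\mu(s))$.
> 2. Draw proposed actions $u_1,\dots,u_H$ independently and uniformly.
> 3. Deploy the following policy. At step $h$ in state $s$, accept $u_h$ if it equals $\mu(s)$. Otherwise accept it with probability $q\,e^{-1-\kappa_t/q}$, where $q=q(s,u_h)$. Play each accepted proposal. From the first rejection on, play $\mu$.

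At a state that is not improved, the acceptance probability is $\frac{\alpha_t}{e\ell}\exp(-\kappa_t\ell/\alpha_t)$. This is a Metropolis rule at temperature $\alpha_t/\kappa_t$, applied to a pessimistic estimate of the loss.

**Theorem 1 (Criterion for safe convergence).** Let $\delta\in(0,1)$.

**(A) Safety.** Algorithm 1 is $\delta$-safe.

**(B) Convergence.** Suppose that every blocking set of $M$ has a path for which either $k=0$, or $\Sigma(k,d')=\infty$ for some $d'>d$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$V^{\pi_t}_{\kappa_t}(s_1)\longrightarrow V^*(s_1).$$

**(C) Impossibility.** Suppose that some blocking set $U$ has $\Sigma(k^+,d)<\infty$ for all its paths. Then, once sufficiently many initial terms of the schedule are deleted, every $\delta$-safe learner satisfies, with probability at least $1-2\delta$,
$$V^{\pi_t}(s_1)\le V^*(s_1)-\mathrm{gap}(U)/2\qquad\text{for all }t.$$

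*Proof.* See Appendix A.1. ∎

**Remark.** Each sacrifice on a path uses the whole tolerance $\alpha_t$, and the tolerance is never divided among the steps. This is possible because a rejection ends all exploration in the episode. It is the reason why the same depth $d$ appears in (B) and (C).

### 3.3 Critical schedules

A lenient start could let the learner see everything before the constraint tightens. We therefore call a schedule *feasible for $M$* if the following holds for every $\delta\in(0,1)$ and after deleting any finite number of initial terms: some $\delta$-safe learner has $V^{\pi_t}(s_1)\to V^*(s_1)$ in $M$ with probability at least $1-\delta$.

**Corollary 1.**

(i) Let $\kappa_t=\kappa>0$ and $\alpha_t=\lambda/\log t$ for large $t$. In every MDP, the schedule is feasible if $\lambda>\kappa d^*$ and infeasible if $\lambda<\kappa d^*$.

(ii) Let $M$ have no ties and let $\kappa_t=O(\alpha_t)$, which includes $\kappa_t=0$. The schedule is feasible if and only if $\sum_t\alpha_t^{k^*}=\infty$.

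(iii) Let $M$ have no ties and $k^*\ge1$. Let $\kappa_t=Ct^{-\eta}$ and $\alpha_t=t^{-\theta}$, with $C,\eta,\theta>0$. The schedule is feasible if and only if
$$\theta\le\min\{\eta,\ 1/k^*\}.$$

Algorithm 1 converges in all the feasible cases listed.

*Proof.* (i) The terms of $\Sigma(k,d)$ are $t^{-d\kappa/\lambda}$ up to powers of $\log t$. If $\lambda>\kappa d^*$, apply (B) with $d'\in(d^*,\lambda/\kappa)$. If $\lambda<\kappa d^*$, apply (C) with $\delta<1/3$ to a set that attains $d^*$.

(ii) The exponential factor in (3) is bounded away from zero, and $k^+=k$. Every blocking set has a path with $k\le k^*$, so divergence gives (B). If the sum is finite, (C) applies to a set that attains $k^*$.

(iii) For $\theta\le\eta$ use (ii). For $\theta>\eta$ the series (3) converges whenever $d>0$, and this holds for every path to a set that attains $k^*$. ∎

**Remark.** Since $d^*<1$, the tolerance $\kappa/\log t$ is feasible for every MDP. The valley shows that its constant cannot be lowered. Part (iii) covers radii with the polynomial decay proposed by Smirnova et al. (2019). With such radii, every polynomially decaying tolerance fails on a long enough valley.

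## 4 Fixed level of risk

Theorem 1 is asymptotic, and its constants can be exponential in the size of the MDP. We now fix $(\alpha,\kappa)$ and give finite-sample bounds. They hold with or without ties.

### 4.1 Instance-optimal sample complexity

Call $\pi$ *$\varepsilon$-optimal* if $V^\pi(s_1)\ge V^*(s_1)-\varepsilon$. For $\alpha,\varepsilon\in(0,1]$, define

$$
N_M(\alpha,\varepsilon)=\max\{1/\rho_{\alpha,\kappa}(U):\ \mathrm{gap}(U)>\varepsilon\},
$$

with value 1 if there is no such set.

**Theorem 2 (Sample complexity of each MDP).**

**(A) Lower bound.** Suppose that $N_M(\alpha,2\varepsilon)\ge1/\varepsilon$. A $\delta$-safe learner deploys an $\varepsilon$-optimal policy in $M$ during its first $n$ episodes with probability at most $\delta+n/N_M(\alpha,2\varepsilon)$.

**(B) Upper bound.** Let $0<\xi\le\min\{\alpha,\varepsilon\}/2$. There is one $\delta$-safe learner that, in every MDP $M$, with probability at least $1-\delta$, deploys an $\varepsilon$-optimal policy in every even episode after

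$$
O\big(S^5A^2H^2\xi^{-2}\log(2SA/\delta)\big)\cdot N_M(\alpha-\xi,\varepsilon-\xi)
$$

episodes.

*Proof.* For (A), apply Lemma 2 to a maximizing set, which has $\mathrm{gap}(U)-\rho_{\alpha,\kappa}(U)>\varepsilon$. For (B), see Appendix A.2. ∎

**Remark.** Part (A) makes no consistency assumption on the learner. A learner that has guessed $M$ correctly must still verify its guess safely. Part (B) says that learning from scratch is only polynomially slower, up to the slack $\xi$.

### 4.2 The worst-case exponent

Define

$$
c(\kappa)=\inf_{0<q<1}\frac{-\log p_\kappa(q)}{1-q}.\tag{5}
$$

We have $c(0)=1$, and Lemma 1(ii) gives $1+4\kappa\le c(\kappa)\le4+4\kappa$.

**Theorem 3 (Worst case).**

**(A) Upper bound.** Every MDP has $N_M(\alpha,\varepsilon)\le\varepsilon^{-1}e^{c(\kappa)/\alpha}$.

**(B) Lower bound.** For $\varepsilon<\alpha\le1/4$ and $H\ge\alpha^{-2}$, the valley with $v=1-\alpha$ has $N_M(\alpha,\varepsilon)\ge e^{-3c(\kappa)}e^{c(\kappa)/\alpha}$.

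*Proof.* See Appendix A.3. ∎

Taking $\xi=\min\{\varepsilon/2,\ \alpha^2/(2c(\kappa))\}$ in Theorem 2 changes the exponent by at most 1. For fixed $\kappa$, long horizons and $\varepsilon<\alpha/2$, the minimax learning time is therefore $e^{c(\kappa)/\alpha}$ up to polynomial factors. The constant $c(\kappa)$ exceeds the constant $\kappa d^*$ of Corollary 1 because here the MDP may grow as $\alpha$ shrinks.

## 5 Related work

**Robust evaluation.** The operator (1), its treatment by convex duality, and the idea of a dynamic level of risk come from Smirnova et al. (2019). Robust dynamic programming usually perturbs the transitions instead (Iyengar, 2005), and Tessler et al. (2019) study other perturbations of actions. We use the robust value as a constraint on the policies that collect the data.

**Conservative exploration.** Wu et al. (2016) and Garcelon et al. (2020) constrain cumulative performance relative to a baseline. Li et al. (2023) constrain the initial value in each episode and pay an additive regret that is polynomial in the inverse tolerance. Xu et al. (2023) is the closest to our safety requirement. They bound the accumulated loss along each trajectory, assuming ergodicity and that no action uses more than half of the budget. Like Wendl et al. (2026), they switch to a fallback policy within the episode, as we do. Zuo et al. (2026) give instance-dependent regret bounds under step-wise cost constraints. To our knowledge, none of these works identifies a critical schedule of risk.

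**Constraints after every history.** For $\kappa=0$, Definition 1 is a participation constraint. Zhang et al. (2022) give a polynomial-time planning algorithm under such constraints in a known MDP. The idea that gains already found can pay for further exploration appears in incentivized exploration (Mansour et al., 2016; Sellke and Slivkins, 2021).

**Annealing and known states.** The form of Theorem 1 follows Hajek (1988), who showed that simulated annealing at temperatures $T_t$ converges exactly when $\sum_te^{-d/T_t}$ diverges, for a critical depth $d$. Singh et al. (2000) give sufficient schedules for Boltzmann exploration. These results concern particular algorithms, whereas our threshold binds all safe learners. Our proofs also use the known-state technique of Kearns and Singh (2002), the growth of a certified set as in Turchetta et al. (2016), and the return to the baseline under uncertainty as in Laroche et al. (2019).

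## 6 Examples

Two variations show how strongly the thresholds depend on the MDP. Their values follow from the procedure in Proposition 1.

**Footholds.** Add to each state of the valley a third action that stops with reward $v_h+\gamma$, for a small $\gamma>0$. Trying it at $s_1$ takes one sacrifice. After that $V_U(s_1)>V^0(s_1)$, so *go* at $s_1$ is no longer a sacrifice, and the argument repeats at $s_2$. Thus $k^*$ falls from $H$ to 1. For $\kappa_t=0$, the fastest feasible polynomial tolerance changes from $t^{-1/H}$ to $t^{-1}$, although the optimal policy never uses the new actions.

**Corridor.** Let the baseline walk along $H\ge2$ states and earn $v/H$ at each, with $v<1$. A second action ends the episode. It pays 1 at the first state, $v/H+\gamma$ at the last, and 0 elsewhere, where $|\gamma|$ is small. For $\gamma<0$ we have $d^*=v$, since trying the optimal action puts the whole return at stake. For $\gamma>0$ we have $d^*=v/H$. The learner first experiments at the last state, where little is at stake, and the gain it finds there improves every earlier state.

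## 7 Conclusion

We have characterized when a changing level of risk is compatible with convergence to an optimal policy, once the agent has to collect its own data safely. The obstacles are the sacrifices needed at states where the baseline has not yet been beaten. Their number sets the critical polynomial schedule, and their total loss sets the critical temperature. The same blocking sets determine the sample complexity of each MDP at a fixed level of risk.

Some cases remain open. Theorem 1 does not always decide the boundary $\lambda=\kappa d^*$, nor polynomial schedules in MDPs with ties. We make no claim about the running time of the learner in Theorem 2(B). All results concern finite episodic MDPs.

## A Appendix

### A.1 Proof of Theorem 1

Let $\mathcal C$ be the event that $\|\hat P-P\|_1\le b$ for all pairs and all sample sizes. Hoeffding's inequality for each entry and a union bound give $\mathbb P(\mathcal C)\ge1-\delta$. On $\mathcal C$, every $f$ with values in $[0,1]$ satisfies

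$$
\mathcal B^-f\le\min\{1,\mathcal Bf\}\le\mathcal B^+f,
$$

and at a pair that has been played, both differences are at most $2b$. In particular $\overline V^0\ge V^0$ and $\underline V\le V^\mu$.

*Part (A).* Work on $\mathcal C$, fix the proposals, and drop the index $t$.

First, $V^\mu\ge V^0$ by backward induction. At an improved state, $V^\mu\ge\underline V\ge\overline V^0$. At any other state, $\mu$ plays the baseline action.

Call a history *active* if all its actions equal the proposals. After an inactive history the policy follows $\mu$, so it is safe there. We show by backward induction that every active history satisfies

$$
V^\pi_\kappa(x)\ge\max\{\underline V(s)-\beta,\ V^0(s)-\alpha\}.\tag{6}
$$

At an improved state, the first bound implies the second. By the induction hypothesis, playing the current proposal $u$ is worth at least $\underline Q(s,u)-\beta$. There are three cases.

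1. Suppose $u=\mu(s)$. The action is deterministic, and the first bound follows. If $s$ is not improved, then $u=\pi^0(s)$, and the second bound follows from the induction hypothesis.

2. Suppose $u\ne\mu(s)$ and $s$ is improved. By Lemma 1, the adversary gives $u$ probability at most $\beta$. The remaining mass is on $\mu(s)$, which is worth $V^\mu(s)$. The value is at least $(1-\beta)V^\mu(s)\ge\underline V(s)-\beta$.

3. Suppose $u\ne\mu(s)$ and $s$ is not improved. Then $\ell(s,u)>\beta\ge\alpha$. Put $F=\max\{\underline V(s),V^0(s)\}$, so that $F\le\overline V^0(s)+\beta$. The action $\mu(s)$ is worth at least $F$, and $u$ is worth at least $F-\ell(s,u)$. The adversary gives $u$ probability at most $\alpha/\ell(s,u)$. The value is at least $F-\alpha$, which gives both bounds.

*Part (B).* Let $\mathcal R(U)$ consist of $s_1$ and all successors of pairs outside $U$. Call $U$ *closed* if $(s,\pi^0(s))\notin U$ for all $s\in\mathcal R(U)$.

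**Lemma 3.** Suppose that $\mathcal C$ holds, $U$ is closed, and every pair outside $U$ is played infinitely often. Then, for all $s\in\mathcal R(U)$ and all $a$,

$$
\overline V^0_t(s)\to V^0(s),\qquad\liminf_t\underline Q_t(s,a)\ge Q_U(s,a),\qquad\liminf_t\underline V_t(s)\ge V_U(s).
$$

If moreover $V_U(s)>V^0(s)$, then $s$ is improved for all large $t$.

*Proof.* We use backward induction. A pair outside $U$ has $b\to0$ and has all its successors in $\mathcal R(U)$. This gives the first claim, because $U$ is closed, and the second claim for pairs outside $U$. A pair $(s,a)\in U$ has $a\ne\pi^0(s)$, so $Q_U(s,a)=0\le\underline Q_t(s,a)$.

If $V_U(s)>V^0(s)$, the first two claims and $\beta_t\to0$ show that $s$ is eventually improved. Then $\underline V_t(s)=\max_a\underline Q_t(s,a)$, and the third claim follows. If $V_U(s)=V^0(s)$, it follows from $\underline V_t(s)\ge\underline Q_t(s,\pi^0(s))$ and $Q_U(s,\pi^0(s))\ge V^0(s)$. ∎

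We construct a deterministic decreasing sequence of closed sets $U$ with the following property: almost surely on $\mathcal C$, every pair outside $U$ is played infinitely often. We use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, §12.15). It states that, almost surely, adapted events occur infinitely often whenever the sum of their conditional probabilities diverges.

A proposed baseline action is always accepted with probability at least $\phi(\beta_t)$, because either it equals $\mu(s)$ or $s$ is improved. Each possible baseline trajectory therefore has conditional probability at least a positive constant times $\phi(\beta_t)^H$ in episode $t$. By (4) with $k=d=0$, it occurs infinitely often. We start with the set of all pairs that the baseline cannot reach from $s_1$. This set is closed and has the required property.

Suppose the current set $U$ is blocking, and take a path to $U$ as in the hypothesis. Its states lie in $\mathcal R(U)$. If $k\ge1$, choose a rational $d''\in(d,d']$ and put $\epsilon=(d''-d)/k$. If $k=0$, put $d''=0$. In both cases $\Sigma(k,d'')=\infty$. By Lemma 3, the following bounds hold for all large $t$.

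- A step that is not a sacrifice either uses the baseline action or starts from an improved state. It is accepted with probability at least $\phi(\beta_t)$.
- A sacrifice of loss $\Delta$ either starts from an improved state or has $\ell\le\min\{3,\Delta+\epsilon\}$. In both cases it is accepted with probability at least
$$\phi(\beta_t)\,\frac{\alpha_t}{3e}\,\exp\big(-(\Delta+\epsilon)\kappa_t/\alpha_t\big).$$

Extend the path by any possible baseline continuation in $M$. The proposals match the extended path with probability at least $A^{-H}$, and its transitions have a fixed positive probability. So episode $t$ follows it with conditional probability at least a positive constant times

$$
\phi(\beta_t)^H\alpha_t^{\,k}\exp(-d''\kappa_t/\alpha_t).
$$

By (4), this happens infinitely often. Remove from $U$ the last pair of the path and all pairs on its baseline continuations. The new set is strictly smaller, is closed, and has the required property.

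After at most $SA$ steps we reach a set with $\mathrm{gap}(U)=0$. Lemma 3 and (6) then give $\liminf_tV^{\pi_t}_{\kappa_t}(s_1)\ge V^*(s_1)$.

*Part (C).* Take $t$ so large that $\alpha_t$ is below every positive loss associated with $U$. Let $\pi$ be $(\alpha_t,\kappa_t)$-safe in $M_U$, and consider a sacrifice $(s,a)$ of loss $\Delta>0$ after any history. In $M_U$, every action at $s$ is worth at most $V_U(s)=V^0(s)$, and $a$ is worth at most $V^0(s)-\Delta$. Safety therefore forces the probability of $a$ to be at most $\alpha_t/\Delta$ throughout the KL ball. By Lemma 1,

$$
\pi(a|x)\le\frac{\alpha_t}{\Delta}\exp(-\Delta\kappa_t/\alpha_t).
$$

Multiplying along each path and summing over the finitely many paths gives

$$
\rho_t\le C_U\sum_{\text{paths to }U}\alpha_t^{\,k^+}\exp(-d\kappa_t/\alpha_t)
$$

for a constant $C_U$. Hence $\sum_t\rho_t<\infty$. Delete initial terms until this sum is at most $\min\{\delta,\mathrm{gap}(U)/2\}$, and apply Lemma 2 with $n=\infty$. ∎

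### A.2 Proof of Theorem 2(B)

The probabilities $\rho_{\alpha,\kappa}(U)$ can be exponentially small, so additive estimates of the kernel do not suffice to optimize them. The learner uses additive estimates to certify safety and multiplicative estimates to choose where to go. Put $\zeta=\xi/4$ and $m=\lceil C_0S^2H^2\xi^{-2}\log(2SA/\delta)\rceil$, where $C_0$ is a large absolute constant.

*Known pairs.* Initially all pairs are unknown. The first unknown pair played in an episode is a *probe*, and the learner follows the baseline after it. A pair becomes known after $m$ probes. Let $U$ be the current set of unknown pairs, and let $K$ be the set of states whose baseline pair is known.

A history is *interior* if all its states are in $K$ and all its pairs are known. A policy is *admissible* if it follows the baseline after every other history. The learner deploys only admissible policies. Consequently, all pairs at states outside $K$ belong to $U$.

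*Estimates.* The probes of a known pair give $m$ independent samples of the next state and of the subsequent baseline return. Their averages estimate $P(s'|s,a)$ and $P(s'|s,a)V^0(s')$ for every $s'$.

Separately, call a transition $(s,a,s')$ *frequent* once it has been observed $m$ times, counting all plays of $(s,a)$. If this took $n$ plays, set $\tilde P(s'|s,a)=m/n$. The number $n$ is a sum of $m$ independent geometric variables. Chernoff's bound gives $|\log(\tilde P/P)|\le1/H$ except with probability $2e^{-\Omega(m/H^2)}$, uniformly in $P>0$.

Together with Hoeffding's inequality, this shows that the following holds throughout the run with probability at least $1-\delta/2$. All the probe averages have error at most $\zeta/(SH)$, and all frequent transitions satisfy the multiplicative bound. We call the estimates *accurate* as long as this is so.

*Certified policies.* Consider an admissible policy in $M_U$ at an interior history. An unknown pair is worth 0. A known pair is worth

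$$
r(s,a)+\sum_{s'\notin K}P(s'|s,a)V^0(s')+\sum_{s'\in K}P(s'|s,a)V^\pi_\kappa(x,a,s').
$$

Let $\hat V^\pi_\kappa$ be defined by (1) with the probe averages substituted here, and let $\hat V^0$ be the result for the baseline. With accurate estimates, each layer adds an error of at most $\zeta/H$. The estimated kernel is substochastic and the minimum in (1) is nonexpansive. So $\hat V^\pi_\kappa$ is within $\zeta$ of the robust value in $M_U$, for all admissible policies at once.

Let $\Pi$ be the set of admissible policies such that

$$
\hat V^\pi_\kappa(x)\ge\hat V^0(s)-\alpha+2\zeta\quad\text{at all interior histories}.
$$

It contains the baseline. With accurate estimates it has two further properties.

1. Every policy in $\Pi$ is $(\alpha,\kappa)$-safe in $M$. At an interior history, its robust value in $M$ is at least that in $M_U$, which is at least $V^0(s)-\alpha$. Elsewhere it follows the baseline.

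2. Every policy that is $(\alpha-\xi,\kappa)$-safe in $M_U$ can be turned into a member of $\Pi$ that reaches $U$ with the same probability. To do so, make it admissible. At a state outside $K$, all actions lie in $U$ and the baseline action is a best one in $M_U$. The change therefore preserves the probability of reaching $U$ and does not lower any interior value. The margin $\xi=4\zeta$ then gives membership in $\Pi$.

*Even episodes.* The learner deploys the deterministic admissible policy that is optimal for the estimated recursion with $\kappa=0$. Its estimated value is at least $\hat V^0$ and is unaffected by the adversary, so it lies in $\Pi$. Its true value is at least $V_U(s_1)-2\zeta$. It is $\varepsilon$-optimal as soon as $\mathrm{gap}(U)\le\varepsilon-\xi$, and this inequality persists because $U$ only shrinks.

*Odd episodes.* For a pair $z$, let $\nu^\pi(z)$ be the probability that $\pi$ plays $z$ with all earlier pairs known and all earlier transitions frequent. Let $\tilde\nu^\pi(z)$ be the same sum over trajectories with $\tilde P$ in place of $P$. The two differ by a factor of at most $e$. The learner draws $z$ uniformly and deploys some $\pi_z\in\Pi$ that attains at least half of $\sup_{\pi\in\Pi}\tilde\nu^\pi(z)$. Thus

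$$
\nu^{\pi_z}(z)\ge\nu^\pi(z)/(2e^2)\qquad\text{for all }\pi\in\Pi.
$$

All deployed policies lie in $\Pi$, so the learner is $\delta$-safe by property 1.

Say that an episode makes *progress* if it contains a probe or a transition that is not yet frequent. Let $w(z)=1$ for $z\in U$. For other $z$, let $w(z)$ be the total probability of its infrequent transitions. Splitting a trajectory at its first unknown pair or infrequent transition gives

$$
\mathbb P^\pi(\text{a pair of }U\text{ is played})\le\sum_z\nu^\pi(z)w(z).
$$

The policy $\pi_z$ makes progress with probability at least $\nu^{\pi_z}(z)w(z)$. Average over $z$ and use property 2. While the estimates are accurate and $\mathrm{gap}(U)>\varepsilon-\xi$, each odd episode makes progress with conditional probability at least

$$
\frac{\rho_{\alpha-\xi,\kappa}(U)}{2e^2SA}\ge\frac1{15\,SA\,N},\qquad N=N_M(\alpha-\xi,\varepsilon-\xi).
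$$

At most $SAm+S^2Am$ episodes can make progress. By comparison with a binomial variable, with probability at least $1-\delta/2$ this phase lasts at most $O\big(SAN(S^2Am+\log(2/\delta))\big)$ odd episodes. Substituting $m$ completes the proof. ∎

### A.3 Proof of Theorem 3

Write $c=c(\kappa)$.

*Part (A).* For $\kappa>0$, the ratio in (5) is continuous and diverges at both endpoints, so it has a minimizer $q$. For $\kappa=0$, put $q=1$. We claim that

$$
-\log p_\kappa(q\alpha/y)\le\frac c\alpha\,(y-q\alpha)\qquad\text{for all }y>\alpha.\tag{7}
$$

For $\kappa=0$ this is $\log z\le z-1$. For $\kappa>0$, the function $\psi$ is concave with $\psi(1)\ge0$, so $\psi(z)/(z-1)$ is nonincreasing. Comparing $z=y/(q\alpha)$ with $z=1/q$ gives (7).

Fix a blocking set $U$. Take $\pi^*$ and $\Delta$ as in (2), and let $P_U$ be the kernel of $M_U$. Define backwards $y(s)=\Delta(s)+P_UD(s,\pi^*(s))$ and

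$$
(p(s),D(s))=\begin{cases}(1,\ y(s))&\text{if }y(s)\le\alpha,\\ \big(p_\kappa(q\alpha/y(s)),\ q\alpha\big)&\text{otherwise.}\end{cases}
$$

Then $0\le D\le\alpha$. In the second case $\Delta(s)>0$, so $\pi^*(s)$ is not optimal in $M_U$.

Consider the policy that continues with $\pi^*(s)$ with probability $p(s)$, and otherwise follows a deterministic optimal policy of $M_U$ to the end. By Lemma 1(i) and backward induction, its robust value in $M_U$ is at least $V_U-D$ before the switch. After the switch it equals $V_U$. The policy is therefore $(\alpha,\kappa)$-safe in $M_U$.

Let $E$ be the event that $\pi^*$ reaches $U$. By (7), telescoping and (2),

$$
\mathbb E^{\pi^*}\sum_h-\log p(s_h)\le\frac c\alpha\,\mathbb E^{\pi^*}\sum_h\big(y(s_h)-D(s_h)\big)\le\frac c\alpha\,\mathbb E^{\pi^*}\sum_h\Delta(s_h)\le\frac c\alpha\,\mathbb P^{\pi^*}(E).
$$

The sum on the left is nonnegative, so its mean conditional on $E$ is at most $c/\alpha$. Jensen's inequality and (2) now give

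$$
\rho_{\alpha,\kappa}(U)\ge\mathbb E^{\pi^*}\Big[\mathbf 1_E\prod_hp(s_h)\Big]\ge\mathbb P^{\pi^*}(E)\,e^{-c/\alpha}\ge\mathrm{gap}(U)\,e^{-c/\alpha}.
$$

*Part (B).* Let $U$ consist of the last *go* pair, so that $\mathrm{gap}(U)=\alpha>\varepsilon$. Take a policy that is safe in $M_U$. At the history that reaches $s_h$ by playing *go*, let $p_h$ be the probability of *go*, and let $\tilde p_h$ be its largest value in the KL ball. We may assume that all $p_h$ are positive.

Write the robust value at this history as $v_h-D_h$. Then $0\le D_h\le\alpha$ and, with $D_{H+1}=0$,

$$
D_h=\tilde p_h\,(v/H+D_{h+1}).
$$

It follows that $(1-\tilde p_h)(v/H+\alpha)\ge v/H+D_{h+1}-D_h$. Summing over $h$ and using $v/H\le\alpha^2$,

$$
\sum_h(1-\tilde p_h)\ge\frac{v-\alpha}{\alpha+\alpha^2}\ge\frac1\alpha-3.
$$

If $\tilde p_h<1$, Lemma 1(i) and (5) give $-\log p_h\ge c(1-\tilde p_h)$. If $\tilde p_h=1$, this inequality is trivial. Hence $\prod_hp_h\le e^{3c}e^{-c/\alpha}$, which proves the claim. ∎
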